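# Learning globally stabilizing output feedback for generic odd-degree polynomial systems with additive input and linear output

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stabilization of an unknown polynomial system $\dot x=AZ(x)+bu$, $y=c^\top x$, from samples of its scalar output. The state dimension $n$ and the degree $d\ge3$ are known, and $d$ is odd. For all coefficients outside a proper algebraic set, a smooth time-invariant output feedback of order $2n+3$ makes the origin of the closed loop globally asymptotically stable. Given any compact set of such systems that contains the plant, this controller can be learned from $n(n+4)$ sufficiently accurate output samples of one open-loop experiment started near the equilibrium. The sample count does not depend on the degree, whereas open-loop identification takes at least $n(N+2-n)$ samples, where $N=\binom{n+d}{d}-1$. For $n\ge2$, generic stabilizability fails if $d$ is even or if only locally Lipschitz static state feedback is allowed. The construction uses large and fast inputs whose size is not estimated.

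## I. Introduction

Direct data-driven control rests on the expectation that controlling a system requires less knowledge than identifying it. For linear systems, a stabilizer can be written in terms of measured trajectories [2], even when these do not determine the model [3]. The expectation matters more for polynomial systems, since a system with $n$ states and degree $d$ involves $N=\binom{n+d}{d}-1$ monomials.

Guo, De Persis and Tesi [1] asked how to learn a stabilizing law for such a system from the input-output data of one experiment, without identification. Their sum of squares (SOS) design uses at least $N$ samples of the full state and its derivative. It was observed in [7] that the strict form of their matrix inequality requires $N\le n$. Later designs handle noise and use richer certificates [4]–[8]. They still measure the state, return a static state feedback, and succeed only if an SOS program is feasible. With input-output data, [9] obtains local stabilization of uniformly observable discrete-time systems. The work [10] represents discrete-time polynomial behaviors under a rank condition on the monomials of the data.

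Global output feedback is difficult even when the model is known. The system $\dot x_1=x_2$, $\dot x_2=x_2^3+u$, $y=x_1$ is feedback linearizable and observable for every input, yet it has no globally stabilizing continuous dynamic output feedback [11]. General stabilizability and observability assumptions give local or semiglobal results [12]–[15]. Global designs rely on additional structure, such as a triangular form with growth restrictions [16], [17].

This paper shows that, for odd degree, constant input vector and linear output, these difficulties are confined to an exceptional set of coefficients. The contributions are as follows.

(i) Almost every such system is globally asymptotically stabilizable by a smooth time-invariant output feedback that uses one input and one output. To our knowledge, this is new even for a known model.

(ii) If the plant lies in a known compact subset of the generic class, the controller is learned from $n(n+4)$ output samples. The experiment is open loop and starts near the equilibrium, and small measurement errors are allowed.

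(iii) Open-loop identification requires at least $n(N+2-n)$ samples. For $n=10$ and $d=5$, the two counts are $140$ and $29940$.

(iv) For underactuated systems, odd degree and controller dynamics are both necessary for a generic result with smooth feedback.

Several ingredients are classical. Jurdjevic and Kupka [18] proved controllability of odd polynomial systems by conjugating the drift with large translations, and Lemma 3 is a uniform, smoothly parametrized version of that argument. Alternation between observation and control appears in [13], [14], [19]. Norm estimators and dynamic scaling appear in [20], [21], homogeneous approximations at zero and infinity in [16], and hybrid switching between local and global output feedbacks in [22]. The new steps are a probing input that reads the state through a fixed affine map without a model, and a smooth controller that combines probing with translation for arbitrary initial conditions.

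Section II defines the generic class and gives preliminary estimates. Section III develops the data-based representation, the controller and the lower bound. Section IV contains an example, and Section V concludes.

*Notations.* We use the following conventions:

- $|\cdot|$: the Euclidean norm or the induced matrix norm;
- $e_i$: the $i$th coordinate vector;
- $DF$ and $\mathcal L_F$: the Jacobian of a vector field $F$ and the Lie derivative along it;
- smooth: of class $C^\infty$.

## II. Preliminaries

### A. Regular polynomial systems

Consider

$$\dot x=f(x)+bu,\qquad y=c^\top x,\qquad f(x)=AZ(x),\tag{1}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R$, and $Z(x)\in\mathbb R^N$ lists all monomials of degrees $1,\dots,d$. Except in Proposition 2, $d\ge3$ is odd. A system is a point $(A,b,c)\in\mathbb R^{n(N+2)}$. Write $f=f_1+\dots+f_d$, with $f_k$ homogeneous of degree $k$ and $f_1(x)=A_1x$. Define

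$$b_1=b,\qquad b_{j+1}=f_d(b_j),\qquad \mathcal B=[\,b_1\ \cdots\ b_n\,].$$

Let $\mathcal O\in\mathbb R^{n\times n}$ have rows $c^\top Df_d(b_i)$, and set

$$H=\mathcal O\mathcal B,\qquad q=\big(c^\top f_{d-1}(b_i)\big)_{i=1}^n,\qquad \gamma=\big(c^\top A_1^{j-1}b\big)_{j=1}^{2n}.\tag{2}$$

These are the only quantities that will be learned.

**Definition 1** (*Regular system*). System (1) is regular if

- (R1) $(A_1,b,c)$ is controllable and observable;
- (R2) $H$ is invertible;
- (R3) for $F=f$ and for $F=f_d$, the polynomials $\mathcal L_F^k(c^\top x)$, $k\ge0$, have no common real zero other than $x=0$.

**Proposition 1** (*Regularity is generic*). The regular systems form an open set whose complement lies in a proper algebraic subset of $\mathbb R^{n(N+2)}$.

*Proof.* Each of (R1) and (R2) says that a polynomial in the coefficients is nonzero. Condition (R1) is clearly satisfiable. For (R2), the choice $b=e_1$, $c=(1,\dots,1)$, $f_d(x)=(x_n^d,x_1^d,\dots,x_{n-1}^d)$ gives $H=dI$.

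For $\mathbb F=\mathbb R$ or $\mathbb C$, let $\mathcal E_{\mathbb F}$ be the set of pairs $(f,c)$ over $\mathbb F$ such that, for some $F\in\{f_1,f,f_d\}$, the polynomials $\mathcal L_F^k(c^\top x)$ have a common zero in $\mathbb F^n\setminus\{0\}$. For $F=f_1$ this means unobservability.

The set $\mathcal E_{\mathbb F}$ is closed. To see this, take a convergent sequence in it, with common zeros $x_j$ and, after passing to a subsequence, with the same choice of $F$. If $F$ is $f_1$ or $f_d$, normalize $x_j$ and take a limit. If $F=f$, note that the parts of $\mathcal L_f^k(c^\top x)$ of the extreme degrees $1$ and $1+k(d-1)$ are $\mathcal L_{f_1}^k(c^\top x)$ and $\mathcal L_{f_d}^k(c^\top x)$. Along a subsequence, $x_j$ tends to a nonzero point, to zero, or to infinity. In the first case the limit is a common zero for $f$. In the other two, a limit point of $x_j/|x_j|$ is a common zero for $f_1$ or $f_d$, respectively. In particular, regularity is an open condition.

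By Chevalley's theorem, projections of complex constructible sets are constructible. A constructible set that is closed in the Euclidean topology is algebraic [23, Ch. I]. Hence $\mathcal E_{\mathbb C}$ is algebraic. Since it contains $\mathcal E_{\mathbb R}$, it remains to find one point outside it. Take

$$\dot x_1=\ell^\top x,\qquad \dot x_i=x_{i-1}+x_{i-1}^d\quad(2\le i\le n),\qquad y=x_n.$$

Here $\ell$ is chosen so that $\ell^\top x\ne0$ on the finite set $W^n\setminus\{0\}$, where $W=\{w\in\mathbb C:w+w^d=0\}$. A common zero is the initial point of a complex solution with $x_n\equiv0$. For $f_1$ and $f_d$, all coordinates then vanish successively. For $f$, they are successively constant with values in $W$. Thus $\ell^\top x=\dot x_1=0$, and $x=0$. $\square$

### B. Estimates of the state from the output

From now on $\mathcal K$ is a compact set of regular systems, and all constants are uniform over $\mathcal K$. Define

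$$f^r(\xi)=r^{-d}f(r\xi)=\sum_{k=1}^d r^{k-d}f_k(\xi),\qquad f^\infty=f_d.$$

By (R3) and rescaling, for every $r\in(0,\infty]$, a solution of $\dot\xi=f^r(\xi)$ with $c^\top\xi=0$ on a nondegenerate interval is zero.

**Lemma 1** (*Small signals imply a small state*). For all $\delta,\Delta>0$ there is $\epsilon>0$ with the following property. If a solution of (1) satisfies $\int_I(y^{d-1}+u^2)\,dt\le\epsilon$ on a compact interval $I$ of length at least $\Delta$, then $|x|\le\delta$ on $I$.

*Proof.* Otherwise there are systems in $\mathcal K$ and solutions $x_j$ whose integrals tend to zero, with $r_j:=|x_j(t_j)|>\delta$ for some $t_j$. The function $\xi_j(t)=x_j(t_j+r_j^{1-d}t)/r_j$ solves $\dot\xi=f^{r_j}(\xi)+b\nu_j$ for the $j$th system, where $\nu_j=u_j/r_j^d$. Its domain contains $0$ and has length at least $\Delta\delta^{d-1}$. Moreover,

$$\int(c^\top\xi_j)^{d-1}=\int y_j^{d-1}\to0,\qquad \int\nu_j^2=r_j^{-d-1}\int u_j^2\to0.$$

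Along a subsequence the systems converge, $r_j\to r\in[\delta,\infty]$, and $\xi_j(0)$ converges to a unit vector. By Gronwall's inequality, a further subsequence converges uniformly, on a short interval on one side of $0$, to a nonzero solution of $\dot\xi=f^r(\xi)$. Since $d-1$ is even, its output vanishes, a contradiction. $\square$

Fix a smooth $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(\eta)=0$ for $|\eta|\le1$ and $\varphi(\eta)=\eta^{d+1}$ for $|\eta|\ge2$.

**Lemma 2** (*A bound independent of the initial state*). For all $r_0,U,Y>0$ there is $R_0$ with the following property. Suppose that, on $[0,t_*)$,

$$\dot\xi=f^{r(t)}(\xi)+b\nu(t)-g(t)\xi,$$

where $r,\nu,g$ are continuous, $r\ge r_0$, $|\nu|\le U$ and $g\ge\varphi(c^\top\xi/Y)-1$. Then $\xi$ is bounded, and $|\xi(t)|\le R_0$ for $1\le t<t_*$.

*Proof.* Write $\xi=\varrho w$ with $\varrho=|\xi|$, and use the time $v$ given by $dv=\varrho^{d-1}dt$. For $\varrho\ge1$ and some constant $C>0$,

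$$\frac{dw}{dv}=(I-ww^\top)f_d(w)+O(1/\varrho),\qquad \frac{d\log\varrho}{dv}\le C-\frac{\varrho^2}{Y^{d+1}}(c^\top w)^{d+1}.$$

Without the $O(1/\varrho)$ term, the first equation describes radial projections of solutions of $\dot x=f_d(x)$. By (R3) and compactness, $\int_0^1(c^\top w)^{d+1}dv$ has a positive lower bound along its solutions. By Gronwall's inequality, half of this bound persists when $\varrho$ is large.

Hence there is $\varrho_0\ge e^{C+1}$ such that $\log\varrho$ drops by at least one over each unit $v$-interval on which $\varrho\ge\varrho_0$. On any interval where $\varrho\ge\varrho_0$, it follows that

$$\varrho(v_2)\le e^{C+1-(v_2-v_1)}\varrho(v_1),\qquad v_1\le v_2.\tag{3}$$

Thus $\varrho$ is bounded. Once $\varrho\le\varrho_0$, it stays below $R_0:=e^{C+1}\varrho_0$. If $\varrho\ge\varrho_0$ on $[0,t]$, apply (3) with $v_2$ corresponding to $t$. This gives

$$t=\int\varrho^{1-d}dv\le\frac{(\varrho_0e^{-C-1})^{1-d}}{d-1}<1.\qquad\square$$

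### C. Data-driven stabilization of the linearization

Under (R1), the $n\times n$ Hankel matrix $\Gamma=[\gamma_{i+j-1}]$ is invertible. In the basis $b,A_1b,\dots,A_1^{n-1}b$, the linearization is the triple

$$\big(\Gamma^{-1}[\gamma_{i+j}],\ e_1,\ (\gamma_1,\dots,\gamma_n)\big),$$

see [24]. Given an estimate $\hat\gamma$, form the same triple. Let

$$\dot\zeta=A_c\zeta+b_cy,\qquad u=c_c^\top\zeta,\qquad\zeta\in\mathbb R^n,$$

be its observer-based controller with all $2n$ poles at $-1$. This controller depends continuously on $\hat\gamma$ near $\gamma$. Hence there is $\varepsilon_*>0$ such that the matrices

$$J=\begin{bmatrix}A_1&bc_c^\top&0\\ b_cc^\top&A_c&0\\0&0&-1\end{bmatrix},\qquad (A,b,c)\in\mathcal K,\quad|\hat\gamma-\gamma|\le\varepsilon_*,\tag{4}$$

form a compact set of Hurwitz matrices. We also take $\varepsilon_*$ so small that the matrices $\hat H$ with $|\hat H-H|\le\varepsilon_*$ have uniformly bounded inverses.

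## III. Data-Based Representation and Data-Driven Stabilization by Output Feedback

### A. Data-based system representation

We first show that, under suitable inputs, the plant acts approximately as the discrete-time system

$$x^+=x+\mathcal Ba,\qquad \text{measurement}=\mathcal Ox+q,$$

with a free input $a\in\mathbb R^n$. The inputs depend on $\mathcal K$ but not on the plant. The next two lemmas hold simultaneously for all systems

$$\dot\xi=f^r(\xi)+b\nu,\qquad\eta=c^\top\xi,\qquad(A,b,c)\in\mathcal K,\quad r\in[1/2,\infty],\tag{5}$$

where $r$ is constant. This is a compact family.

**Lemma 3** (*Translation*). For all $R,\varepsilon>0$ there are $\Delta\in(0,\varepsilon]$ and a smooth function $\pi(t,a)$, compactly supported in $(0,\Delta)\times\mathbb R^n$, with $\pi(\cdot,0)=0$ and the following property. If $|\xi(0)|\le R$ and $|a|\le R$, the solution of (5) with $\nu=\pi(\cdot,a)$ exists on $[0,\Delta]$, and

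$$|\xi(\Delta)-\xi(0)-\mathcal Ba|\le\varepsilon.$$

*Proof.* We prove by induction on $j$ the same statement with scalar $a$ and with $ab_j$ in place of $\mathcal Ba$. Concatenating these inputs, with accuracy $\varepsilon/n$ and a larger radius, proves the lemma. A cutoff gives compact support in $a$. We may assume $\varepsilon\le1$.

For $j=1$, use $a$ times a nonnegative smooth bump of integral one supported in $(0,\Delta)$. The error $\xi(t)-\xi(0)-b\int_0^t\nu$ has derivative $f^r(\xi)$, which is uniformly bounded while the error is at most one. The error is therefore $O(\Delta)$.

Assume the statement for $j$. Since $d$ is odd, $a^{1/d}$ is continuous on $\mathbb R$. So there is a smooth $\rho$ with $\rho(0)=0$ and

$$|\rho(a)^d-a|\,|b_{j+1}|\le\varepsilon/4\qquad\text{for }|a|\le R.$$

Translate by $\lambda\rho(a)b_j$, apply zero input for time $\lambda^{-d}$, and translate by $-\lambda\rho(a)b_j$. During the wait, $w=\xi-\lambda\rho(a)b_j$ starts in the ball of radius $R+1$ and satisfies

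$$\dot w=\lambda^d\rho(a)^db_{j+1}+O(\lambda^{d-1}),$$

uniformly for $w$ in any fixed ball. Its increment is thus $\rho(a)^db_{j+1}+O(1/\lambda)$.

Choose $\lambda$ so that this error and the waiting time are at most $\varepsilon/4$. Then take the two translations from the induction hypothesis, with accuracy $\varepsilon/4$ and a radius covering all states and parameters involved. The resulting input is smooth in $(t,a)$ and vanishes for $a=0$. $\square$

**Lemma 4** (*Probing*). For all $R,\varepsilon>0$ there are $k>0$, instants $0=t_0<\dots<t_n\le\varepsilon$, and bounded smooth functions $p(t,\alpha)\in\mathbb R$ and $\psi(t)\in\mathbb R^n$ with the following properties. Both functions vanish for $t$ outside a compact subset of $(0,t_n)$, and $p(\cdot,0)=0$. For $|\xi(0)|\le R$ and $\nu=p(\cdot,\alpha)$:

(i) if $\alpha\in[0,1]$, the solution of (5) exists on $[0,t_n]$ and $|\xi(t_n)-\xi(0)|\le\varepsilon$;

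(ii) if $\alpha=1$, both vectors

$$m=k\big(\eta(t_i)-\eta(t_{i-1})\big)_{i=1}^n\qquad\text{and}\qquad\int_0^{t_n}\psi\eta\,dt$$

are within $\varepsilon$ of $\mathcal O\xi(0)+q/r$.

*Proof.* The input consists of $n$ blocks, with block $i$ on $[t_{i-1},t_i]$. Block $i$ translates by $\alpha\lambda b_i$, waits for time $h$, translates by $-2\alpha\lambda b_i$, waits for time $h$, and translates by $\alpha\lambda b_i$. The translations come from Lemma 3, with accuracy $h^2$ and a sufficiently large radius. If the block starts at $w$ with $|w|\le R+1$, its net displacement is

$$h\big[f^r(w+\alpha\lambda b_i)+f^r(w-\alpha\lambda b_i)\big]+O_\lambda(h^2).$$

For fixed $\lambda$ and small $h$, this proves (i) and $t_n\le\varepsilon$. It also shows that every block starts within $O_\lambda(h)$ of $\xi(0)$.

For $\alpha=1$, the bracket is an even polynomial in $\lambda$. Its term of degree $d$ cancels, leaving

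$$2\lambda^{d-1}\big[Df_d(b_i)w+f_{d-1}(b_i)/r\big]+O(\lambda^{d-3}).$$

With $k=1/(2h\lambda^{d-1})$ we get

$$m=\mathcal O\xi(0)+q/r+O(\lambda^{-2})+O_\lambda(h).$$

Choose $\lambda$ and then $h$ so that the error is at most $\varepsilon/2$.

With the input now fixed, the possible outputs are equicontinuous, by compactness and continuous dependence. Replacing each evaluation $\eta(t_i)$ by an average against a narrow bump inside $(0,t_n)$ gives $\psi$. $\square$

The experiment is carried out under the following assumptions.

**Assumption 1.** The plant belongs to a known compact set $\mathcal K$ of regular systems.

**Assumption 2.** The experiment starts with $|x(0)|\le\varepsilon_0$, and each output sample has error at most $\varepsilon_0$.

**Remark 1** (*Size of the prior set*). The set $\mathcal K$ need not be small or connected. By Proposition 1, for any probability density on the coefficients, $\mathcal K$ can be chosen with probability arbitrarily close to one.

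**Lemma 5** (*The experiment*). For every $\varepsilon>0$ there are an open-loop input, $T=n(n+4)$ sampling instants, $\varepsilon_0>0$, and a linear map from the samples to a triple $(\hat\gamma,\hat H,\hat q)$, all depending only on $\mathcal K$ and $\varepsilon$, such that the following holds. Under Assumptions 1 and 2, the solution exists throughout the experiment and

$$|\hat\gamma-\gamma|\le\varepsilon,\qquad|\hat H-H|\le\varepsilon,\qquad|\hat q-q|\le\varepsilon.\tag{6}$$

*Proof.* By compactness and continuous dependence, it suffices to obtain accuracy $\varepsilon/2$ with $x(0)=0$ and exact samples.

First apply a constant input $u_0$ and sample at $h,2h,\dots,2nh$. As $u_0\to0$, the ratio $y(t)/u_0$ converges to $\sum_{j\ge1}c^\top A_1^{j-1}b\,t^j/j!$, uniformly over $\mathcal K$ and this time interval. Let $\hat\gamma_j$ be the $j$th forward difference quotient of $y/u_0$ at zero, using $y(0)=0$. Choosing $h$ and then $u_0$ small makes $\hat\gamma$ accurate and leaves the state arbitrarily near zero.

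Next apply $n+1$ probes with $\alpha=1$, separated by translations with $a=e_1,\dots,e_n$. Use Lemmas 3 and 4 with $r=1$ and a sufficiently large radius. The probe readings $m^0,\dots,m^n$ can be made arbitrarily close to

$$q+\mathcal O(b_1+\dots+b_j),\qquad j=0,\dots,n.$$

Set

$$\hat q=m^0,\qquad\hat H=[\,m^1-m^0\ \ \cdots\ \ m^n-m^{n-1}\,].$$

The last sample of the step is also the first sample of the first probe. The total is $2n+(n+1)^2-1=n(n+4)$. $\square$

### B. Data-driven global stabilization

Since $\mathcal BH^{-1}\mathcal O=I$, a probe followed by the translation $a=-\hat H^{-1}(m-\hat q)$ brings any state in a given ball near the origin. Neither $\mathcal B$ nor $\mathcal O$ has to be known. To make this global, the controller rescales the state into a fixed ball. To obtain Lyapunov stability, it turns the pulses off near the origin and returns its clock to zero.

The controller has $2n+3$ states: a logarithmic scale $s$, the linear controller state $\zeta\in\mathbb R^n$, a memory $z\in\mathbb R^n$, an activity level $\sigma$, and a clock $\theta\in\mathbb R$. Its design parameters are positive numbers $L,h_0,R,\varepsilon,\vartheta,\vartheta_0,Y,\kappa$.

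Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Define the switches

$$\chi_0=\chi(\sigma/\vartheta_0-1),\qquad\chi_j=\chi(\sigma/\vartheta-j),\quad j=1,2,3.$$

Take $\pi,p,\psi$ from Lemmas 3 and 4 for $(R,\varepsilon)$. Shift them so that the probe starts at $L$ and the translation follows immediately, ending at a time $P$. Extend them $P$-periodically. Let $\beta:\mathbb R\to[0,1]$ be smooth and $P$-periodic, with $\beta=0$ on $[h_0,L-h_0]$ and $\beta=1$ on $[L,P]$. Put

$$r=e^s,\qquad\eta=y/r,\qquad G=1-\chi_1\beta(\theta),\qquad E=\eta^{d-1}+|\zeta|^2+s^2.$$

With a prime denoting $r^{1-d}\,d/dt$, the controller is

$$
\begin{aligned}
s'&=G\,(\varphi(\eta)-\tanh s)+\varphi(\eta/Y),\\
\zeta'&=G\,(A_c\zeta+b_c\eta)-\kappa(1-G)|\zeta|^2\zeta,\\
z'&=-\kappa G\,(1+|z|^2)z+\chi_2\,\psi(\theta)\eta,\\
\sigma'&=G\,(E-\sigma),\\
\theta'&=\chi_0-(1-\chi_0)\theta,\\
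u&=r^d\nu,\\
\nu&=G\tanh(c_c^\top\zeta)+p(\theta,\chi_2)+\pi\big(\theta,-\chi_3\hat H^{-1}(z-\hat q/r)\big).
\end{aligned}\tag{7}
$$

This is a smooth time-invariant system on $\mathbb R^{2n+3}$ driven by $y$. The last two terms of $\nu$ are called the *pulses*.

**Theorem 1** (*Data-driven global stabilization by output feedback*). Let $d\ge3$ be odd and let $\mathcal K$ be a compact set of regular systems. There are an open-loop experiment with $n(n+4)$ output samples, a tolerance $\varepsilon_0>0$, and design parameters, all depending only on $\mathcal K$, such that the following holds. Under Assumptions 1 and 2, the controller (7) computed from the samples makes the origin of the closed loop (1), (7) globally asymptotically stable in $\mathbb R^{3n+3}$ and locally exponentially stable.

*Proof.* Use the coordinate $\xi=x/r$ and the time $\tau$ with $d\tau=r^{d-1}dt$. The plant becomes

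$$\xi'=f^r(\xi)+b\nu-s'\xi,\qquad\eta=c^\top\xi.\tag{8}$$

Time means $\tau$ unless stated otherwise. Write $X=(\xi,\zeta,s)$. We always have $s'\ge-1$, and $\sigma'\ge-G\sigma\ge-\sigma$ when $\sigma>0$.

*Step 1: estimates independent of the design parameters.* In this step $Y\ge1$ and $\kappa>0$ are arbitrary, and $|\hat\gamma-\gamma|\le\varepsilon_*$.

Call an interval *quiet* if the pulses vanish on it and $G=1$ except possibly during its first and last time units. Suppose that the pulses vanish and $X$ is small. Then both $\varphi$ terms are zero. The term containing $\kappa$ can only decrease $|\zeta|$, so $|X|'\le\Lambda|X|$ for a constant $\Lambda>0$. If also $G=1$, then $X'=JX+O(|X|^2)$, with $J$ as in (4).

Hence there are $\delta_0,\mu>0$ and $M\ge1$, with $|c|M\delta_0\le1$, such that on a quiet interval starting at $\tau_0$,

$$|X(\tau_0)|\le\delta_0\ \Longrightarrow\ |X(\tau)|\le Me^{-\mu(\tau-\tau_0)}|X(\tau_0)|.\tag{9}$$

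After enlarging $\Lambda$, we also have, for every $r\ge1/2$ and in the absence of pulses,

$$|(\xi,\zeta)|\le\delta_0\ \Longrightarrow\ |(\xi,\zeta)|'\le\Lambda|(\xi,\zeta)|.\tag{10}$$

Next we prove the following detection property.

**(D)** For every $\delta>0$ there is $\omega(\delta)>0$ as follows. Suppose that on $[\tau-1,\tau]$ the pulses vanish, $G=1$ and $r\ge1/2$. If $\sigma(\tau-1)\ge-\omega(\delta)$ and $\sigma(\tau)\le\omega(\delta)$, then $|X|\le\delta$ somewhere in this interval.

Indeed, the equation for $\sigma$ gives

$$\int_{\tau-1}^{\tau}E\le e\,\sigma(\tau)-\sigma(\tau-1)\le4\omega.$$

Let $I$ be the first half of the interval. If $s\ge1$ somewhere in $I$, then $s'\ge-1$ gives $\int s^2\ge1/8$. For small $\omega$ we therefore have $1/2\le r\le e$ on $I$. In the original time, $I$ then has length at least $e^{1-d}/2$, and

$$\int_I(y^{d-1}+u^2)\,dt=\int_I(\eta^{d-1}+r^{d+1}\nu^2)\,d\tau=O(\omega).$$

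By Lemma 1, $\xi$ is arbitrarily small on $I$ when $\omega$ is small. Also $|\zeta|^2+s^2\le8\omega$ somewhere in $I$. This proves (D).

*Step 2: choice of the parameters.* Let $C_E=1+\max_{\mathcal K}|c|^2$, so that $E\le C_E|X|^2$ when $|\eta|\le1$. Make the following choices in order.

(a) Take $L\ge3$ with $Me^{-\mu L}\le1/2$.

(b) Take $R_0$ from Lemma 2 with $(r_0,U,Y)=(1/2,1,1)$. Without pulses, (8) gives $|\xi|'\le|f^r(\xi)|+|b|+|\xi|$. Take $h_0\le1/2$ so small that, without pulses and with $r\ge1/2$, the norm $|\xi|$ cannot grow from $R_0$ to $R_0+1$ within time $h_0$.

(c) Set $\vartheta=\omega(\delta_0/(2M))/8$. Take $\delta_1\in(0,\delta_0]$ with $C_E(M\delta_1)^2\le\vartheta/2$. Set $\vartheta_0=\min\{\vartheta/6,\ \omega(\delta_1)/2\}$.

(d) Since $\mathcal BH^{-1}\mathcal O=I$, there are $R\ge R_0+2$ and $C_0$ with the following property. For every $\varepsilon\le\min\{1/4,\varepsilon_*\}$, if $|\xi|\le R_0+1$, $|w|\le4\varepsilon$ and $|\hat H-H|\le\varepsilon$, then

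$$v=\hat H^{-1}(\mathcal O\xi+w)\quad\text{satisfies}\quad|v|\le R,\quad|\mathcal Bv-\xi|\le C_0\varepsilon.\tag{11}$$

Put $C_1=C_0+3$.

(e) Take $\varepsilon\le\min\{1/4,\varepsilon_*\}$ with

$$2C_1\varepsilon e^{\Lambda L}\le\delta_0,\qquad C_E(3MC_1\varepsilon)^2\le\vartheta_0.\tag{12}$$

This fixes the pulses, with $P-L\le1/2$. Take the experiment and $\varepsilon_0$ from Lemma 5, so that (6) holds.

(f) Take $Y\ge1$ larger than $|\eta|$ along all solutions in Lemmas 3 and 4 for $(R,\varepsilon)$. This is possible by compactness. Finally, set $\kappa=1/(2\varepsilon^2(P-L))$.

*Step 3: solutions exist for all $\tau\ge0$.* Fix any initial condition of plant and controller. Since $s'\ge0$ when $s\le0$, the scale $r$ has a positive lower bound. The input $\nu$ is bounded and $s'\ge\varphi(\eta/Y)-1$. Lemma 2, applied to (8), shows that $\xi$ is bounded. Then $s'$ is bounded, and $\zeta,z,\sigma,\theta$ grow at most exponentially. There is no finite escape.

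We claim that $\int_0^\infty G=\infty$. Otherwise, choose $\tau_0$ with $G(\tau_0)<1$ and $\int_{\tau_0}^\infty G\le1$. Then $\sigma(\tau_0)>\vartheta$, so $\sigma\ge\vartheta/e>2\vartheta_0$ afterwards. Hence $\theta'=1$, and $G=1$ on a fixed part of each period, a contradiction.

For $s<0$ we have $s'\ge G|\tanh s|$. For $\sigma<0$ we have $G=1$ and $\sigma'\ge-\sigma$. Thus, after discarding an initial interval, we may assume

$$r\ge1/2,\qquad\sigma\ge-\vartheta_0.$$

*Step 4: the effect of one period.* Consider a full period during which $\theta'=1$, and label time by the phase $\theta\in[0,P]$.

There are no pulses on $[0,L]$. On $[h_0,L-h_0]$ we have $G=1$, $|\nu|\le1$ and $s'\ge\varphi(\eta)-1$. Lemma 2 and (b) give $|\xi(L)|\le R_0+1$. On the same interval $(|z|^2)'\le-2\kappa|z|^4$, and $|z|$ does not increase on $[L-h_0,L]$. Hence $|z(L)|\le\varepsilon$.

On $[L,P]$ we have $\sigma'=(1-\chi_1)(E-\sigma)$. Every constant in $[2\vartheta,\infty)$ solves this scalar equation. By uniqueness, there are two cases.

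If $\sigma(L)<2\vartheta$, then $\sigma<2\vartheta$ on $[L,P]$. The pulses vanish and the whole period is quiet.

If $\sigma(L)\ge2\vartheta$, then $\sigma$ is constant and $G=0$ on $[L,P]$. We claim that

$$\Big|\big(\xi(P),\zeta(P)\big)-\big((1-\chi_3)\xi(L),\,0\big)\Big|\le C_1\varepsilon,\qquad s(P)=s(L).\tag{13}$$

Consider first the solution with $s$ held constant, so that (8) reduces to (5). The probe moves $\xi$ by at most $\varepsilon$. During the translation, $z$ is constant. If $\chi_3=0$, the translation has parameter zero and moves $\xi$ by at most $\varepsilon$. If $\chi_3>0$, then $\chi_2=1$. Lemma 4 and (6) then give, after the probe,

$$|z-\hat q/r-\mathcal O\xi(L)|\le4\varepsilon.$$

In both cases, Lemma 3 and (11) yield

$$|\xi(P)-(1-\chi_3)\xi(L)|\le(C_0+2)\varepsilon.$$

Along this solution $|\eta|\le Y$, so the equation for $s$ indeed gives $s'=0$. By uniqueness it is the actual solution. Finally, $\zeta'=-\kappa|\zeta|^2\zeta$ gives $|\zeta(P)|\le\varepsilon$. This proves (13). In particular,

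$$|X(P)|\le|X(L)|+C_1\varepsilon.\tag{14}$$

*Step 5: $\sigma\le2\vartheta_0$ at arbitrarily late times.* Suppose not. Then eventually $\theta'=1$, and Step 4 applies to every period. Let $X_j$ be the value of $X$ at the start of the $j$th such period. We first show that $|X_j|\le\delta_0$ for some $j$.

Suppose that $\sigma(L)<4\vartheta$ in some period. Then $\sigma(L-h_0)\le4e^{1/2}\vartheta<8\vartheta$. By (D), $|X|\le\delta_0/(2M)$ somewhere in $[L-h_0-1,L-h_0]$. By (9), together with (14) if $\sigma(L)\ge2\vartheta$, the period ends with

$$|X|\le\delta_0/2+C_1\varepsilon\le\delta_0.$$

Otherwise $\chi_3=1$ on $[L,P]$ in every period. By (13), each period after the first starts with $|(\xi,\zeta)|\le C_1\varepsilon$. By (10) and (12), $|\eta|\le1$ on $[0,L]$. Thus $s'=-G\tanh s$ throughout these periods, so $s\to0$. Again $|X_j|\le\delta_0$ for some $j$.

From then on, (9), (a) and Step 4 give

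$$|X_{j+1}|\le\tfrac12|X_j|+C_1\varepsilon\le\delta_0.$$

Eventually $|X_j|\le3C_1\varepsilon$. Each later time with $G>0$ lies in a quiet interval beginning at the start of its period. At such times, (9) and (12) give $E\le\vartheta_0$. Since $\sigma>2\vartheta_0$, it follows that $\sigma'\le-G\vartheta_0$ at all late times. This contradicts $\int G=\infty$.

*Step 6: convergence and stability.* Take a late time $\tau$ with $\sigma(\tau)\le2\vartheta_0$. On $[\tau-1,\tau]$ we have $\sigma\le2e\vartheta_0<\vartheta$, so $G=1$ and the pulses vanish. By (D), there is a time at which $|X|\le\delta_1$ and $\sigma<\vartheta$.

As long as $\sigma<\vartheta$ afterwards, (9) and (c) give $\sigma'\le\vartheta/2-\sigma$. Hence $\sigma$ never reaches $\vartheta$, and (9) holds for all later times. Therefore $X$, $\sigma$ and $z$ tend to zero. Eventually $\theta'=-\theta$, so $\theta\to0$ as well.

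Since $r\to1$, the original time $t=\int r^{1-d}d\tau$ tends to infinity. Every closed-loop solution therefore exists for all $t\ge0$ and converges to the origin. The Jacobian at the origin is $\operatorname{diag}(J,-\kappa I,-1,-1)$, which is Hurwitz. This gives local exponential stability, and hence global asymptotic stability. $\square$

**Corollary 1** (*Generic global stabilizability*). Let $d\ge3$ be odd, and consider $\dot x=AZ(x)+Bu$, $y=Cx$, with at least one input and one output. For all $(A,B,C)$ outside a proper algebraic set, some smooth time-invariant output feedback of order $2n+3$ makes the closed-loop origin globally asymptotically stable. The same controller works for all sufficiently close coefficients.

*Proof.* Use only the first input and the first output. By Proposition 1, this subsystem is regular outside a proper algebraic set. Apply Theorem 1 to a compact neighborhood of it, using its exact samples from $x(0)=0$. These samples are within $\varepsilon_0$ of those of every sufficiently close system. $\square$

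### C. The number of samples needed for identification

Call a system *normalized* if $\mathcal B=I$, that is, $b=e_1$ and $f_d(e_j)=e_{j+1}$ for $j<n$. The change of coordinates $x\mapsto\mathcal B^{-1}x$ normalizes any regular system. The normalized systems form an affine space of dimension

$$D=n(N+2-n).$$

**Theorem 2** (*Lower bound for identification*). Let $d\ge3$ be odd.

(i) Distinct normalized regular systems have distinct input-output maps from $x(0)=0$.

(ii) Take a closed $D$-dimensional ball of normalized regular systems. Suppose that an experiment returns fewer than $D$ scalar samples, which depend continuously on the system in this ball. Then two antipodal points of its boundary give identical samples.

*Proof.* (i) Suppose that two such systems give the same output for every input, as long as both solutions exist. Mark the second by a tilde, and let $\mathcal K$ consist of the two systems. Append a probe to any input and let $\varepsilon\to0$ in Lemma 4. This gives

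$$\mathcal Ox(t)+q=\tilde{\mathcal O}\tilde x(t)+\tilde q.$$

Taking $t=0$ gives $q=\tilde q$. By Lemma 3, one input brings both states arbitrarily near any given $a\in\mathbb R^n$. Thus $\mathcal O=\tilde{\mathcal O}$. Since this matrix is invertible, $x\equiv\tilde x$. The vector fields and output maps then agree on a dense set, and hence everywhere.

(ii) By the Borsuk–Ulam theorem, a continuous map from the sphere $S^{D-1}$ to $\mathbb R^{k}$, $k<D$, identifies an antipodal pair. $\square$

The continuity hypothesis holds for every open-loop experiment from a fixed initial state that causes no finite escape in the ball. With fewer than $D$ samples, even exact ones, the worst-case coefficient error of any estimator is therefore at least the radius of the ball. The same error is achieved with no data. For $n\ge2$ we have $N>2n+2$, so $n(n+4)<D$.

### D. Discussion

1) *On the degree and the controller class.* Two restrictions in Corollary 1 cannot be removed. The following elementary arguments apply even when the full state is measured.

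**Proposition 2** (*Open sets of obstructions*). Consider $\dot x=AZ(x)+Bu$ with $d\ge2$ and fewer than $n$ inputs.

(i) For a nonempty open set of $(A,B)$, no locally Lipschitz static state feedback makes the origin globally asymptotically stable.

(ii) If $d$ is even, then for a nonempty open set of $(A,B)$, some initial states escape in finite time under every input.

*Proof.* Let $B_0$ consist of the first columns of the identity. For $B$ near $B_0$, choose continuously a unit vector $\ell$ with $\ell^\top B=0$ and $\ell=e_n$ at $B_0$.

(i) Start from a drift whose last component is $|x|^2$. For all nearby systems, $\ell^\top f>0$ on the unit sphere. Every closed-loop vector field therefore has topological degree zero on that sphere. A globally asymptotically stable equilibrium is the only zero of the field and has index $(-1)^n$ [25], a contradiction.

(ii) Start from a drift whose last component is $|x|^d$. For all nearby systems, $\ell^\top f(x)\ge|x|^d/2$ when $|x|\ge1$. Thus $v=\ell^\top x$ satisfies $\dot v\ge v^d/2$ when $v\ge1$, whatever the input. $\square$

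Part (i) covers all polynomial state feedbacks, including those of [1], regardless of the certificate used to find them. For odd $d$, Corollary 1 stabilizes almost every system in that same open set.

2) *Computational complexity and input size.* Once the design parameters are fixed, learning consists of a linear map of the samples, the inversion of $\hat H$, and a linear pole placement. No matrix of size $N$ is formed. The design parameters, however, come from compactness arguments and are not estimated here. The number of elementary pulses doubles at each level of Lemma 3, and each level uses much sharper pulses from the previous one. Theorem 1 is thus a result on existence and sample count, and we do not claim that the controller is practical.

3) *Noise and exceptional systems.* The tolerance $\varepsilon_0$ is positive but may be very small. It concerns the experiment, and the output is assumed exact in closed loop. Nothing is claimed for nonregular systems. These include systems whose degree is lower than $d$, as well as the example from [11], which violates (R3).

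## IV. Example

Consider

$$\dot x_1=x_2^3+u,\qquad\dot x_2=x_1^3+x_2^2-x_1,\qquad y=x_1+2x_2,$$

with $n=2$, $d=3$ and $N=9$. The quantities in (2) are

$$\mathcal B=I,\qquad H=\begin{bmatrix}6&0\\0&3\end{bmatrix},\qquad q=\begin{bmatrix}0\\2\end{bmatrix},\qquad\gamma=(1,-2,0,0).$$

Both $\Gamma$ and $H$ are invertible, so (R1) and (R2) hold. On the line $y=0$,

$$c^\top f_3=-15x_2^3,\qquad c^\top f=-15x_2^3+2x_2^2+4x_2.$$

The first expression vanishes only at the origin. The second has finitely many zeros, so an unforced solution that stays in the line is an equilibrium. The only equilibrium in the line is the origin. Hence (R3) holds and the system is regular.

This system presents several classical obstacles.

- Its unforced solutions with $x_1(0),x_2(0)\ge2$ escape in finite time.
- Its linearization has transfer function $(s-2)/s^2$ and is not minimum phase.
- It is not observable for every input. If $15\lambda^2=2\lambda+4$, the states $0$ and $(-2\lambda,\lambda)$ give the same $y$ and $\dot y$. The coefficient $6x_1^2-2$ of $u$ in $\ddot y$ differs at these states, so some input keeps the two outputs equal on a short interval.
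- It has no globally stabilizing locally Lipschitz static state feedback. Indeed, $\dot x_2>0$ on the boundary of $[-1/2,2]\times[-1,1]$, and the proof of Proposition 2(i) applies.

For any compact set of regular systems containing it, Theorem 1 gives a globally stabilizing smooth output feedback of order $7$ from $12$ output samples. With the exact values of $H$ and $q$, the parameter of the correcting translation is

$$a=-\chi_3\Big(\frac{z_1}{6},\ \frac{z_2-2/r}{3}\Big).$$

By Theorem 2, open-loop identification near this system takes at least $18$ samples.

## V. Conclusions and Future Work

Almost every polynomial system of odd degree with additive input and linear output is globally stabilizable by smooth time-invariant output feedback. On a known compact set of regular systems, such a controller can be learned from $n(n+4)$ sufficiently accurate output samples of one experiment started near the equilibrium. For $n\ge2$, this is fewer than any open-loop identification experiment needs, and the gap grows with the number of monomials. It remains open whether a polynomial dynamic controller can achieve the same result, how the sample count trades against input size and noise tolerance, and which even-degree systems admit a similar design.
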